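# Error bounds and accuracy limits for almost idempotent band matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Inexact Restoration method of Krejić and Martínez for Electronic Structure Calculations, the accuracy levels count iterations of a procedure that reduces $\|B^2-B\|$ within a fixed sparsity pattern. We study how this residual controls the distance from a symmetric $K\times K$ matrix $B$ to the projections with the same pattern. For a full band of half-width $w$ and $K\ge 2w+1$, the best Hölder exponent lies between $1/(2w)$ and $1/(w+1)$, and equals $1/(2w)$ for $w=1,2$. The exponent $1/(4w-2)$ holds with a constant independent of $K$. For suitable patterns with holes inside a fixed band, the exponent is exponentially small in $K$. We also obtain band problems with a large gap in which every band matrix that passes the residual test with a small tolerance $\tau$ has error of order at least $\tau^{1/(w+1)}$, although the starting matrix has error $O(\tau)$. From that matrix, a method with sufficient decrease needs at least a multiple of $\tau^{-2w/(w+1)}$ iterations to pass the test.

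**Key words:** Inexact Restoration, inexact evaluations, error bounds, band matrices, density matrix purification, lower bounds.

## 1 Introduction

Let $A$ be a sparse symmetric $K\times K$ matrix. The central subproblem of Self-Consistent Field calculations is

$$\text{Minimize } Trace(AP)\ \text{ subject to } P=P^T,\ P^2=P,\ Trace(P)=nocc. \tag{1}$$

Krejić and Martínez [12], following [4], guess the Fermi level $x$, form $B_{start}=c(-A-xI)+\frac12I$ with eigenvalues in $[0,1]$, and apply a projected gradient method to

$$\text{Minimize } \Phi(B)=\|B^2-B\|_F^2\ \text{ subject to } B\in\mathcal S. \tag{2}$$

Here $\mathcal S$ is the space of symmetric matrices with a prescribed pattern. The number of iterations spent on (2) is the accuracy level, and Inexact Restoration schedules it between $1$ and $N=1000$. Success is declared when the trace is correct to within $0.4$ and

$$\|B^2-B\|\le\tau, \tag{3}$$

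where $\tau=10^{-8}$. Their test matrices are banded, with up to 161 diagonals.

The theory of [12] assumes no error bound for the levels and proves that level $N$ is eventually reached. To turn this into a statement about (1) and (2), one needs to know what a small residual implies and how large $N$ must be. We show how far such a strengthening can go.

Let $\mathcal Z$ be the set of idempotent matrices in $\mathcal S$, which is the solution set of (2). Distances and $\|\cdot\|$ refer to the spectral norm. We call $\alpha>0$ a *valid exponent* if, for some $C$,

$$dist(B,\mathcal Z)\le C\|B^2-B\|^\alpha\quad\text{for all } B\in\mathcal S \text{ with } \|B^2-B\|\le1. \tag{4}$$

We write $\mathcal S_w$ and $\mathcal Z_w$ when the pattern is the full band $|i-j|\le w$. The results are the following.

1. For the full band with $K\ge2w+1$, no exponent larger than $1/(w+1)$ is valid, and none larger than $1/4$ if $w=2$ (Theorem 2.1 and Proposition 2.1).
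2. For the full band, $1/(2w)$ is valid with $C$ depending on $K$, and $1/(4w-2)$ is valid with $C$ depending only on $w$ (Theorem 3.1).
3. For $K=6n+5$ there is a pattern inside the band of half-width 18 for which no exponent larger than $2^{-n}$ is valid (Theorem 2.2).
4. On a band problem with a large gap, passing (3) with a small $\tau$ forces an error of order $\tau^{1/(w+1)}$. From a specified admissible $B_{start}$, methods with sufficient decrease need at least a multiple of $\tau^{-2w/(w+1)}$ iterations (Theorem 4.1).

Thus the best exponent is determined exactly for tridiagonal and pentadiagonal matrices. For $w\ge3$ it is determined only up to a factor smaller than two.

Later complexity analyses of Inexact Restoration [1, 3] bound outer iterations and evaluations, and do not examine (2). The decay estimates in [2] show when the solution of (1) is close to a band matrix, and truncation errors in purification are controlled in [15]. In neither case is the sparse approximation required to be idempotent. The structure of exactly idempotent band matrices is studied in [16]. Without a pattern, (4) holds with $\alpha=1$. For a general pattern with $d$ free entries, the effective Łojasiewicz inequality of [13] gives $\alpha=1/(2\cdot9^{d-1})$. We know of no better earlier estimate for bands of general width. Result 2 removes the dependence of the exponent on $K$, and Result 3 shows that this cannot be done for all patterns. For comparison, sign constraints on matrices with orthonormal columns lead to the exponent $1/2$ [6].

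The band example uses a triangular matrix that is much closer to singularity than its diagonal suggests, as in Kahan's example [10]. The example with holes encodes repeated squaring, a familiar source of bad exponents [11], in an orthogonal representation of a graph [14].

The upper bounds require more work, because deleting a small entry may enlarge the residual, and repeated deletions compound the loss. We avoid deletions. We regard a band projection as a point of a Hessenberg variety [8], rescale it with exponential weights as in [7], and apply Gaussian elimination with complete pivoting. The residual is then needed only to certify that certain minors are nonzero. This use of rescaling was suggested by Brion's degenerations of subvarieties of flag varieties [5], although no result of that theory is needed.

Section 2 contains the examples and Section 3 the error bounds. The consequences for the method of [12] are derived in Section 4, and open questions are listed in Section 5.

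## 2 Lower bounds

We begin with the full band. All the constants in the first example are explicit.

**Theorem 2.1.** *Let $w\ge1$, $K\ge2w+1$, $0<\varepsilon\le1/6$, and $q=3\varepsilon$. There exists $B\in\mathcal S_w$ whose nonzero eigenvalues are $1$ (repeated $w-1$ times), $1-\lambda$, and $\lambda$, with $0<\lambda<1/2$, such that:*

*(a) $\|B^2-B\|=\lambda(1-\lambda)\le\frac49q^{w+1}$;*

*(b) $dist(B,\mathcal Z_w)\ge\varepsilon$;*

*(c) if $X\in\mathcal S_w$ and $\|X-B\|<\varepsilon/(2w)$, then $\|X^2-X\|>q^{w+1}/(36w)$.*

*Proof.* Let $S$ be the $w\times w$ matrix with ones on the superdiagonal and zeros elsewhere, and let $T=\varepsilon I-S/3$. Then $\|T\|\le1/2$. The vector $(1,q,\dots,q^{w-1})^T$ is mapped by $T$ to $\varepsilon q^{w-1}e_w$. Hence the smallest singular value $\sigma$ of $T$ satisfies $0<\sigma\le\varepsilon q^{w-1}$.

Take a singular value decomposition $T=\sum_{j=1}^w\sigma_jz_jv_j^T$ with $\sigma_w=\sigma$. Regard the $v_j$ as vectors of $\mathbb R^K$ supported on $\{1,\dots,w\}$, and the $z_j$ as vectors supported on $\{w+1,\dots,2w\}$. For $j<w$ let $u_j=v_j\cos\theta_j+z_j\sin\theta_j$, where $\sin\theta_j\cos\theta_j=\sigma_j$. Define

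$$g=\sqrt{3\sigma\varepsilon}\,v_w+\sqrt{\frac{\sigma}{3\varepsilon}}\,z_w,\qquad h=\sqrt t\,z_w+\frac{\varepsilon}{\sqrt t}\,e_{2w+1},$$

with $t\in(1/2,1)$ chosen so that $\|g\|^2+\|h\|^2=1$. Such a $t$ exists because $\|g\|^2\le5/12$, while $\|h\|^2$ is at most $5/9$ for $t=1/2$ and exceeds $1$ for $t=1$. Set

$$B=\sum_{j<w}u_ju_j^T+gg^T+hh^T.$$

The block of $B$ with rows $w+1,\dots,2w$ and columns $1,\dots,w$ is the upper triangular matrix $T$. Row $2w+1$ vanishes in columns $1,\dots,w$ and equals $\varepsilon z_w^T$ in columns $w+1,\dots,2w$. Therefore $B\in\mathcal S_w$.

The $u_j$ are orthonormal and orthogonal to $g$ and $h$. The two nonzero eigenvalues of $gg^T+hh^T$ have sum $1$, and their product is

$$\|g\|^2\|h\|^2-(g^Th)^2=3\sigma\varepsilon\|h\|^2+\frac{\sigma\varepsilon}{3t}\le4\sigma\varepsilon\le\frac49q^{w+1}\le\frac19.$$

This gives the spectrum and (a).

For $X\in\mathcal S_w$, let $T'$ and $y^T$ be the blocks of $X$ in the positions of $T$ and $\varepsilon z_w^T$. Because of the band structure, the first $w$ entries of row $2w+1$ of $X^2-X$ form the vector $y^TT'$. If $\|X-B\|<\varepsilon$, then $y\ne0$ and $T'$ is triangular with nonzero diagonal entries. So $y^TT'\ne0$, which proves (b).

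To prove (c), let $E=T'-T$ and $D(\zeta)=diag(1,\zeta,\dots,\zeta^{w-1})$. Since $E$ is upper triangular, $D(\zeta)^{-1}ED(\zeta)$ is a polynomial in $\zeta$. Its norm equals $\|E\|$ on the complex unit circle, so by the maximum principle it is at most $\|E\|<\varepsilon/(2w)$ at $\zeta=q$. Moreover,

$$D(q)^{-1}TD(q)=\varepsilon(I-S)\quad\text{and}\quad\|(I-S)^{-1}\|\le w.$$

Hence the smallest singular value of $D(q)^{-1}T'D(q)$ exceeds $\varepsilon/(2w)$, and that of $T'$ exceeds $q^{w-1}\varepsilon/(2w)$. As $\|y\|>\varepsilon/2$, we obtain $\|y^TT'\|>\varepsilon^2q^{w-1}/(4w)=q^{w+1}/(36w)$. □

Letting $\varepsilon\to0$ shows that every valid exponent is at most $1/(w+1)$. The choice $\varepsilon=1/6$ gives a residual below $2^{-w-2}$ at distance at least $1/6$ from $\mathcal Z_w$. So no error bound, of Hölder type or otherwise, is uniform in $w$.

For pentadiagonal matrices a different example is stronger.

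**Proposition 2.1.** *For $K\ge5$ and $\varepsilon>0$ there exists $B\in\mathcal S_2$ with $\|B^2-B\|\le\varepsilon^4$ and $dist(B,\mathcal Z_2)\ge\varepsilon/2$.*

*Proof.* Let $Y$ be the $5\times5$ matrix with entries $\varepsilon$ where $|i-j|=1$ and zeros elsewhere. It anticommutes with $\Sigma=diag(1,-1,1,-1,1)$. Define $B$ by $2B-I=Y+\Sigma(I-Y^2/2)$. Then $(2B-I)^2=I+Y^4/4$, so $\|B^2-B\|=\|Y\|^4/16\le\varepsilon^4$. If $K>5$, pad $B$ with zeros.

Suppose that $Q\in\mathcal Z_2$ and $\|Q-B\|<\varepsilon/2$. Then $Q_{12},Q_{23},Q_{34},Q_{45}$ are nonzero. The entries $(1,3)$, $(3,5)$, and $(1,5)$ of $Q^2=Q$ give

$$Q_{13}(1-Q_{11}-Q_{33})=Q_{12}Q_{23},\qquad Q_{35}(1-Q_{33}-Q_{55})=Q_{34}Q_{45},\qquad Q_{13}Q_{35}=0.$$

These equations are incompatible. □

If zeros inside the band are also enforced, the exponent can deteriorate with the dimension.

**Theorem 2.2.** *Let $n\ge1$ and $K=6n+5$. There is a symmetric pattern, containing the diagonal and contained in the band $|i-j|\le18$, with the following property. For every $\varepsilon\in(0,1]$ some $B\in\mathcal S$ satisfies*

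$$\|B^2-B\|\le\varepsilon^{2^n}\quad\text{and}\quad dist(B,\mathcal Z)\ge\varepsilon/49.$$

*Proof.* Let $x_k=\varepsilon^{2^{k-1}}$. In $\mathbb R^{n+2}$ consider the list formed by $e_1,\dots,e_{n+2}$, by $v_0=-x_1e_1+e_2$, and, for $k=1,\dots,n$, by

$$\begin{aligned}p_k&=e_k+x_ke_{k+1},&s_k&=-x_ke_k+e_{k+1}+e_{k+2},\\ t_k&=e_k+x_ke_{k+2},&v_k&=-x_ke_k-x_k^2e_{k+1}+e_{k+2}.\end{aligned}$$

Since $x_{k+1}=x_k^2$, the following pairs are orthogonal:

$$(v_{k-1},p_k),\quad(p_k,s_k),\quad(s_k,t_k),\quad(t_k,v_k),\quad(v_{k-1},v_k). \tag{5}$$

Let $F$ be the sum of $yy^T$ over the vectors $y$ of the list. Each $y$ has at most three nonzero entries, all in $[-1,1]$, and each coordinate is used by at most 12 vectors. So $\|F\|\le36$. As $F$ is pentadiagonal, $I-F/49=U^TU$, where row $i$ of the Cholesky factor $U$ is supported in $\{i,i+1,i+2\}$.

Let $X$ have as rows the $y^T/7$ and the rows of $U$, sorted by their first nonzero coordinate. It has $K$ rows and $X^TX=I$, so $P=XX^T$ is a projection of rank $n+2$. Seven rows start at coordinate 1 and at most six start at any other. Rows whose starting coordinates differ by three or more are orthogonal. Thus $P\in\mathcal S_{18}$.

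We label the indices that come from the list by their vectors. The pattern is the band with the following symmetric pairs of positions removed:

- $(y,e_i)$, for every $y$ in the list whose $i$-th coordinate is zero;
- the pairs (5);
- $(v_n,e_{n+1})$.

It does not depend on $\varepsilon$. The matrix $P$ violates it only at $(v_n,e_{n+1})$, where its entry is $-\varepsilon^{2^n}/49$. Let $B$ be obtained by deleting this symmetric pair of entries. Then $\|B-P\|=\varepsilon^{2^n}/49$, which gives the bound on the residual.

Suppose that $Q\in\mathcal Z$ and $\|Q-B\|<\varepsilon/49$. Then $\|Q-P\|<1$, so $Q$ has rank $n+2$ and is the Gram matrix of $K$ vectors of $\mathbb R^{n+2}$. Write $y'$ for the vector with label $y$. The $e_i'$ are nonzero and mutually orthogonal, so we may take their directions as coordinate axes. Then $y'(i)\ne0$ if and only if $Q_{y,e_i}\ne0$. It follows that the support of $y'$ lies in that of $y$, that $y'(i)\ne0$ whenever $y(i)=1$, and that $v_0'(1)\ne0$.

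The supports of each pair in (5) share exactly two coordinates. So each orthogonality relation is a vanishing sum of two products, and if one product is nonzero, so is the other. Assume that $v_{k-1}'(k)\ne0$. The five relations, in the order listed, give

$$p_k'(k+1)\ne0,\quad s_k'(k)\ne0,\quad t_k'(k+2)\ne0,\quad v_k'(k)\ne0,\quad v_k'(k+1)\ne0.$$

By induction $v_n'(n+1)\ne0$, which the pattern forbids. □

## 3 Error bounds for band patterns

We now show that the order $1/w$ in Theorem 2.1 is the right one. Most of the argument concerns nonsymmetric matrices, whose rows and columns are indexed by a finite set of integers. A position $(i,j)$ is *forbidden* if $i>j+w$, and a matrix is *$w$-Hessenberg* if it vanishes at the forbidden positions. This property is preserved under multiplication, on either side, by upper triangular matrices. A symmetric $w$-Hessenberg matrix has half-width at most $w$.

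Given a total order $\prec$ on the indices, $G$ is *$\prec$-unipotent* if $G_{ii}=1$ for all $i$ and $G_{ij}=0$ whenever $i\prec j$. These matrices form a group, and all their principal minors equal 1.

In the next two lemmas the order of the matrices is at most $n$, and "bounded" means bounded in norm by a constant that depends only on $n$. The norm of $P$ may be arbitrarily large.

**Lemma 3.1.** *Let $P$ be a real idempotent matrix. There are $k\ge0$, distinct indices $a_1,b_1,\dots,a_k,b_k$, and numbers $\sigma_1,\dots,\sigma_k$ with $|\sigma_j|\ge1$ and $|\sigma_{j+1}|\le2|\sigma_j|$, such that*

$$\det(P_{b_ia_l})_{i,l\le j}=\sigma_1\cdots\sigma_j,\qquad j=1,\dots,k. \tag{6}$$

*Moreover, for the order*

$$b_1\prec\dots\prec b_k\prec(\text{the remaining indices, increasing})\prec a_k\prec\dots\prec a_1,$$

*there is a bounded $\prec$-unipotent $G$ such that $M=G^{-1}PG$ satisfies*

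$$Me_{a_j}=\sigma_je_{b_j},\qquad Me_{b_j}=e_{b_j},$$

*and $M$ maps the span of the remaining coordinate vectors into itself by a bounded upper triangular matrix.*

*Proof.* We use induction on the order, the cases of order 0 and 1 being trivial. Let $\sigma=P_{ba}$ be an off-diagonal entry of largest modulus. The identity $P_{ii}-P_{ii}^2=\sum_{j\ne i}P_{ij}P_{ji}$ gives $|P_{ii}|\le1+\sqrt n\,|\sigma|$.

If $|\sigma|<1$, then $P$ is bounded and we take $k=0$. The first column of $P$ or of $I-P$ has first entry at least $1/2$. Dividing by that entry gives a bounded eigenvector with first entry 1. Replace the first column of the identity by this eigenvector and conjugate $P$ by the resulting matrix. We obtain a block upper triangular matrix whose trailing block is bounded and idempotent. Repeating this step triangularizes $P$ with a bounded unit lower triangular $G$.

If $|\sigma|\ge1$, put $(a_1,b_1,\sigma_1)=(a,b,\sigma)$ and let $G_1$ have columns

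$$g_b=Pe_a/\sigma,\qquad g_a=e_a,\qquad g_j=e_j-(P_{bj}/\sigma)e_a\quad(j\ne a,b).$$

This matrix is bounded, and it is unipotent for any order in which $b$ is first and $a$ is last. We have $Pg_a=\sigma g_b$ and $Pg_b=g_b$. The other columns are a basis of the subspace $\{v: v_b=(Pv)_b=0\}$, which is invariant because $P^2=P$. In this basis the restriction of $P$ has the matrix

$$P'_{ij}=P_{ij}-P_{ia}P_{bj}/\sigma,\qquad i,j\ne a,b.$$

It is idempotent, and its off-diagonal entries have modulus at most $2|\sigma|$. Apply the induction hypothesis to $P'$, extend the resulting matrix $G'$ by the identity on $\{a,b\}$, and take $G=G_1G'$. Equation (6) follows from the Schur complement formula for determinants. □

The positions $(b_j,a_j)$ may be forbidden. The next lemma removes them while keeping the transformation $\prec$-unipotent.

**Lemma 3.2.** *There exists $\eta_n>0$ with the following property. Assume that $P$ is idempotent and that $H=P+E_1P+E_2$ is $w$-Hessenberg, where $\|E_1\|,\|E_2\|\le\eta_n$. Then $L^{-1}PL$ is $w$-Hessenberg for some bounded unit lower triangular $L$.*

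*Proof.* We use the notation of Lemma 3.1, and $C$ denotes constants that depend only on $n$. Let $\Sigma$ be diagonal, with $\sigma_j$ at index $a_j$ and ones elsewhere. The matrices $G^{-1}$ and $F=GM\Sigma^{-1}$ are bounded, and

$$P=F\Sigma G^{-1},\qquad H=F'\Sigma G^{-1},\qquad F'=F+E_1F+E_2G\Sigma^{-1}.$$

In particular $\|F'-F\|\le C\eta_n$. For $j\le k$, every product of $j$ diagonal entries of $\Sigma$ has modulus at most $C|\sigma_1\cdots\sigma_j|$. By the Cauchy–Binet formula, corresponding $j\times j$ minors of $H$ and $P$ differ by at most $C\eta_n|\sigma_1\cdots\sigma_j|$. So, if $\eta_n$ is small, (6) implies that all leading principal minors of $(H_{b_ia_l})_{i,l\le k}$ are nonzero.

Thus there exists a $k\times k$ matrix $Y$ with nonzero leading principal minors such that $Y_{il}=0$ whenever $(b_i,a_l)$ is forbidden. Scaling its columns, we can make those minors equal to 1. There are only finitely many zero patterns of order at most $n$, and we fix one such $Y$ for each pattern that admits one. Then $Y=L_YU_Y$ with bounded unit lower and upper triangular factors.

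Let $\Delta=diag(\sigma_1,\dots,\sigma_k)$. Let $G_2$ act as $L_Y^{-1}$ on the coordinates $b_1,\dots,b_k$, as $\Delta^{-1}U_Y\Delta$ on $a_1,\dots,a_k$, and as the identity on the others. It is bounded, because $|\sigma_l/\sigma_i|\le2^n$ for $i\le l$. It is $\prec$-unipotent, because the $a_j$ are ordered backwards.

The matrix $M'=G_2^{-1}MG_2$ differs from $M$ only in the block with rows $b_i$ and columns $a_l$, where $\Delta$ is replaced by

$$L_Y\,\Delta\,(\Delta^{-1}U_Y\Delta)=Y\Delta.$$

Hence $M'$ is $w$-Hessenberg.

Finally, $GG_2$ is bounded and $\prec$-unipotent, so its leading principal minors in the natural order equal 1. Therefore $GG_2=LU$ with unit triangular factors, and the entries of $L$ below the diagonal are minors of $GG_2$. So $L$ is bounded, and $L^{-1}PL=UM'U^{-1}$ is $w$-Hessenberg. □

For $\varepsilon\in(0,1]$ let $D=diag(\varepsilon,\varepsilon^2,\dots,\varepsilon^K)$ and write $\tilde X=D^{-1}XD$, so that $\tilde X_{ij}=\varepsilon^{j-i}X_{ij}$. A bounded lower triangular transformation in the scaled coordinates is a small one in the original coordinates. The next lemma uses this fact and restores symmetry.

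**Lemma 3.3.** *For each $s\ge1$ there are $\varepsilon_s,C_s>0$, independent of $K$, with the following property. Let $P$ be an orthogonal projection and $\varepsilon\le\varepsilon_s$. Let $L$ be unit lower triangular, with $|L_{ij}|\le s$ for all $i,j$ and $L_{ij}=0$ for $i>j+s$. If $L^{-1}\tilde PL$ is $w$-Hessenberg, then $dist(P,\mathcal Z_w)\le C_s\varepsilon$.*

*Proof.* All constants implied by $O(\cdot)$ depend only on $s$. The matrix $\hat L=DLD^{-1}$ satisfies $\|\hat L-I\|=O(\varepsilon)$, and $\hat L^{-1}P\hat L$ is $w$-Hessenberg.

Let $\hat L^T\hat L=U^TU$ be the Cholesky factorization. The eigenvalues of $\hat L^T\hat L$ are $1+O(\varepsilon)$, and so are those of all its Schur complements. Each row of $U$ is the first row of a Schur complement divided by the square root of its pivot. So the entries of $U-I$ are $O(\varepsilon)$. Since $U$ has at most $s$ superdiagonals, $\|U-I\|=O(\varepsilon)$.

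Thus $V=\hat LU^{-1}$ is orthogonal and $\|V-I\|=O(\varepsilon)$. The projection $V^TPV=U(\hat L^{-1}P\hat L)U^{-1}$ is symmetric and $w$-Hessenberg, so it belongs to $\mathcal Z_w$. □

To obtain constants independent of $K$ we also need to cut the problem into small pieces. Splitting a block tridiagonal matrix along almost invariant subspaces is a known device; see [9]. Partition the indices into consecutive blocks $\Omega_1,\dots,\Omega_r$ of size $w$, the last possibly smaller. Let $V_m$ be the coordinate subspace of $\Omega_1\cup\dots\cup\Omega_m$.

**Lemma 3.4.** *Let $B\in\mathcal S_w$ and $\delta=\|B^2-B\|>0$. There are subspaces $W_m$ with $V_m\subset W_m\subset V_{m+1}$, $1\le m<r$, and a projection $P\in\mathcal Z_{2w-1}$ that leaves them invariant, such that $\|P-B\|\le17\sqrt\delta$.*

*Proof.* Fix $m$, and partition $B$ and $R=B^2-B$ according to $V_m\oplus V_m^\perp$. Then

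$$B_{21}^TB_{21}=B_{11}-B_{11}^2+R_{11},\qquad B_{22}B_{21}=B_{21}(I-B_{11})+R_{21}. \tag{7}$$

Let $\mathcal E\subset V_m$ be spanned by the eigenvectors of $B_{11}$ whose eigenvalues satisfy $\mu-\mu^2>2\delta$. By (7), $\|B_{21}v\|\ge\sqrt\delta\,\|v\|$ on $\mathcal E$, and $\|B_{21}v\|\le\sqrt{3\delta}\,\|v\|$ on $V_m\ominus\mathcal E$.

Define $W_m=V_m\oplus B_{21}\mathcal E\subset V_{m+1}$. Take a unit vector $y=u+B_{21}v$ with $u\in V_m$ and $v\in\mathcal E$. As $(I-B_{11})v\in\mathcal E$, the second identity in (7) gives

$$dist(By,W_m)\le\sqrt{3\delta}\,\|u\|+\delta\|v\|\le\sqrt{3\delta}\,\|u\|+\sqrt\delta\,\|B_{21}v\|\le2\sqrt\delta. \tag{8}$$

Put $W_0=\{0\}$ and $W_r=\mathbb R^K$, and decompose $\mathbb R^K$ into the spaces $W_m\ominus W_{m-1}$. Since $BW_m\subset V_{m+2}\subset W_{m+2}$ for $m\le r-2$, the matrix $B$ is block pentadiagonal in this decomposition. By (8) each off-diagonal block has norm at most $2\sqrt\delta$. So the block diagonal part $B'$ satisfies $\|B-B'\|\le8\sqrt\delta$.

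The eigenvalues of $B$ are within $\sqrt\delta$ of $\{0,1\}$, so those of $B'$ are within $9\sqrt\delta$. Rounding them gives a block diagonal projection $P$ with $\|P-B\|\le17\sqrt\delta$. Each $W_m\ominus W_{m-1}$ is supported on at most two consecutive index blocks, hence $P\in\mathcal Z_{2w-1}$. □

**Theorem 3.1.** *Let $w\ge1$, $B\in\mathcal S_w$, and $\delta=\|B^2-B\|\le1$. Then:*

*(a) $dist(B,\mathcal Z_w)\le C_K\,\delta^{1/(2w)}$, where $C_K$ depends only on $K$;*

*(b) $dist(B,\mathcal Z_w)\le C_w\,\delta^{1/(4w-2)}$, where $C_w$ depends only on $w$.*

*Proof.* We may assume that $\delta>0$. Since $\|B\|\le2$ and $0\in\mathcal Z_w$, it suffices in each part to consider the case in which the number $\varepsilon$ defined below is sufficiently small.

(a) Let $\varepsilon=(\kappa\delta)^{1/(2w)}$, where $\kappa\ge8K$ depends only on $K$ and is fixed below. Let $P$ be the spectral projection of $B$ for the eigenvalues above $1/2$, and let $R=B^2-B$. From $(2B-I)^2=I+4R$ we get $2B-I=(I+4R)^{1/2}(2P-I)$. Equivalently,

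$$B=P+EP-\tfrac12E,\qquad E=(I+4R)^{1/2}-I. \tag{9}$$

As $R\in\mathcal S_{2w}$, the entries of $\tilde R$ have modulus at most $\delta\varepsilon^{-2w}=1/\kappa$. The matrix $E$ is given by the binomial series in $R$, and $\tilde E$ by the same series in $\tilde R$. So we can fix $\kappa$ such that $\|\tilde E\|\le\eta_K$.

By (9), Lemma 3.2 applies to $\tilde P$ with $H=\tilde B$. Lemma 3.3 then gives $dist(P,\mathcal Z_w)=O(\varepsilon)$, with a constant that depends only on $K$. Since $\|B-P\|\le2\delta$, (a) follows.

(b) Take $P$ and $W_m$ from Lemma 3.4 and define $\varepsilon$ by

$$\varepsilon^{2w-1}=17w\sqrt\delta/\eta_{2w}. \tag{10}$$

Let $\kappa\ge1$ be a constant, depending only on $w$, that is fixed at the end. We first straighten the subspaces $W_m$, then apply Lemma 3.2 to each piece, and finally assemble the transformations.

For $m\ge2$, the space $W_{m-1}\ominus V_{m-1}$ is supported on $\Omega_m$. Take a basis matrix of this space, and let $p_\Gamma$ be its maximal minor with row set $\Gamma\subset\Omega_m$. Choose $\Gamma_m$ to maximize $|p_\Gamma|\prod_{i\in\Gamma}(\kappa\varepsilon)^{-i}$. Take $\Gamma_m=\emptyset$ if the space is zero, and also for $m=1$ and $m=r+1$. Put $\Gamma_m'=\Omega_m\setminus\Gamma_m$. By Cramer's rule, $D^{-1}(W_{m-1}\ominus V_{m-1})$ has a basis

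$$e_j+\sum_{i\in\Gamma_m'}\Theta_{ij}e_i\quad(j\in\Gamma_m),\qquad|\Theta_{ij}|\le\kappa^{i-j}. \tag{11}$$

Complete these coefficients with zeros to a $K\times K$ matrix $\Theta$. Its rows indexed by $\bigcup\Gamma_m$ and its columns indexed by $\bigcup\Gamma_m'$ vanish. If $\Theta_-$ and $\Theta_+$ are its strictly lower and upper triangular parts, it follows that

$$(I+\Theta)^{-1}=I-\Theta,\qquad I+\Theta=(I+\Theta_-)(I+\Theta_+). \tag{12}$$

Let $P'=(I-\Theta)\tilde P(I+\Theta)$. Since $P$ leaves $W_m$ invariant, $P'$ leaves invariant the coordinate subspace of $\Omega_1\cup\dots\cup\Omega_m\cup\Gamma_{m+1}$. So $P'$ is block upper triangular with respect to the index sets $\Xi_m=\Gamma_m'\cup\Gamma_{m+1}$. Its diagonal blocks $P_m$ are idempotent and have order at most $2w$.

No position above the block diagonal is forbidden. Indeed, $i\in\Xi_m$ and $j\in\Xi_{m'}$ with $m'>m$ imply $i\le(m+1)w$ and $j>mw$. A forbidden position within $P_m$ has $i\in\Gamma_{m+1}$ and $j\in\Gamma_m'$. For such a position, row $i$ and column $j$ of $\Theta$ vanish, $B_{ij}=0$, and $i-j\le2w-1$. Thus, by (10),

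$$|P'_{ij}|=|\tilde P_{ij}|\le17\sqrt\delta\,\varepsilon^{1-2w}=\eta_{2w}/w.$$

These entries lie in a block of size at most $w\times w$, so Lemma 3.2 applies to each $P_m$ with $E_1=0$. Let $L_0$ be the direct sum of the resulting matrices over the sets $\Xi_m$. It is unit lower triangular, and $L_0^{-1}P'L_0$ is $w$-Hessenberg. Both $L_0$ and $L_0^{-1}$ have half-width less than $2w$, and their entries are bounded in terms of $w$ alone, independently of $\kappa$.

By (11) the entries of $\Theta_+$ have modulus at most $1/\kappa$. The matrix $L_0^{-1}\Theta_+L_0$ has half-width less than $5w$. We can therefore fix $\kappa$, depending only on $w$, such that $I+L_0^{-1}\Theta_+L_0$ is strictly diagonally dominant by columns. It then has an LU factorization $L_1U_1$ in which $L_1$ has half-width less than $5w$ and entries in $[-1,1]$. By (12),

$$(I+\Theta)L_0=LU_1,\qquad\text{where } L=(I+\Theta_-)L_0L_1.$$

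The matrix $L$ is unit lower triangular, with half-width and entries bounded in terms of $w$. Moreover, $L^{-1}\tilde PL=U_1(L_0^{-1}P'L_0)U_1^{-1}$ is $w$-Hessenberg. Lemma 3.3 gives $dist(P,\mathcal Z_w)=O(\varepsilon)$, with a constant that depends only on $w$. Together with (10) and $\|B-P\|\le17\sqrt\delta$, this proves (b). □

**Remark**

The small exponents come from keeping the band fixed. By Lemma 3.4, $dist(B,\mathcal Z_{2w-1})\le17\|B^2-B\|^{1/2}$ for every $B\in\mathcal S_w$, whatever $K$ and $w$ are.

## 4 Application to Electronic Structure Calculations

We return to problem (1) and to the iterates $B_0,B_1,\dots$ computed for (2). The matrix $B_J$ is the evaluation with accuracy level $J$. Our bound on $J$ uses only the following property.

**Assumption A1** There exists $\gamma>0$ such that, for all $j$, $B_j\in\mathcal S_w$ and

$$\Phi(B_{j+1})\le\Phi(B_j)-\gamma\|B_{j+1}-B_j\|_F^2.$$

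The projected gradient method with a monotone Armijo search, Armijo constant $c_1$, and steps at most $t_{max}$ satisfies A1 with $\gamma=c_1/t_{max}$. Its pattern may be the full band or any part of it.

**Theorem 4.1.** *Let $w\ge1$, $K\ge2w+1$, $0<\tau\le2^{-w-1}/(36w)$, and $q=(36w\tau)^{1/(w+1)}$. There is an instance of (1) with $A\in\mathcal S_w$, $\|A\|\le1/2$, $nocc=w$, Fermi level $0$, and gap at least $1/2$, whose solution $P$ has the following properties.*

*(a) The matrix $B_{start}$ for $x=0$ and $c=1$ has eigenvalues in $[0,1]$ and trace $nocc$, and $\|B_{start}-P\|\le32w\tau$.*

*(b) Every $X\in\mathcal S_w$ with $\|X^2-X\|\le\tau$ satisfies*

$$\|X-P\|\ge\frac{q}{6w}-32w\tau.$$

*(c) If A1 holds, $B_0=B_{start}$, and $\|B_J^2-B_J\|\le\tau$, then*

$$J\ge\frac{\gamma\,q^2}{18432\,w^4\tau^2}\ge\frac{\gamma}{18432\,w^4}\,\tau^{-2w/(w+1)}.$$

*Proof.* Take $B$ from Theorem 2.1 with $\varepsilon=q/3\le1/6$, and let $A=\frac12I-B$. Then $B_{start}=B$. The residual $\delta=\lambda(1-\lambda)$ satisfies $\delta\le16w\tau\le1/9$, and $\lambda\le2\delta$. In increasing order, the eigenvalues number $w$ and $w+1$ of $A$ are $-(1/2-\lambda)$ and $1/2-\lambda$. This gives the Fermi level and the gap. Since $\|B-P\|=\lambda$, (a) holds.

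As $\tau=q^{w+1}/(36w)$, Theorem 2.1(c) shows that every $X$ in (b) satisfies $\|X-B\|\ge q/(6w)$. Now (b) follows from (a).

For (c), the Cauchy–Schwarz inequality and A1 give

$$\Big(\frac q{6w}\Big)^2\le\|B_J-B_0\|_F^2\le J\sum_{j<J}\|B_{j+1}-B_j\|_F^2\le\frac{J\,\Phi(B_0)}\gamma.$$

It remains to note that $\Phi(B_0)=2\delta^2\le512\,w^2\tau^2$. □

Part (b) holds for every schedule sequence, every trial Fermi level, and every inner solver that stays in the band. Part (c) concerns the evaluation that starts from the matrix in (a). Both remain true if (3) is tested in the Frobenius norm, since that test is stricter.

As an illustration, take $\tau=10^{-8}$ and $w=10$. This gives 21 diagonals, the narrowest band of Family C in [12]. Then $q\approx0.32$. The starting matrix is within $3.2\cdot10^{-6}$ of the density matrix, whereas every band matrix accepted by (3) is at distance at least $5.3\cdot10^{-3}$ from it. Passing the test therefore multiplies the error by more than a thousand.

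For the same instance, consider the projected gradient method with constant step $1/2$, which is the truncated iteration $B\mapsto3B^2-2B^3$. We have $\Phi(B)=Trace\,\varphi(B)$ with $\varphi(\mu)=(\mu^2-\mu)^2$, and $|\varphi''|\le3$ on $[-0.05,1.05]$. So the Hessian of $\Phi$ has norm at most 3 on matrices with spectrum in this interval. As long as $\Phi(B_j)\le\Phi(B_0)<10^{-11}$, the segment from $B_j$ to $B_{j+1}$ consists of such matrices. By induction, A1 holds with $\gamma=2-3/2=1/2$. Part (c) then gives $J\ge2.7\cdot10^6$, against a maximal level $N=1000$.

## 5 Conclusions

For a full band of half-width $w$, the idempotency residual controls the distance to the band projections with an exponent of order $1/w$, uniformly in the dimension, and this order cannot be improved. For some patterns with holes the exponent is exponentially small in the dimension.

These facts do not contradict the convergence theorem of [12], which refers to the highest available accuracy level. They limit what can be added to it. In the application, a large gap does not make the error of an accepted matrix proportional to the tolerance. Moreover, for inner solvers that satisfy A1 with a fixed $\gamma$, no bound of order $\tau^{-p}$ with $p<2$ on the required level holds for all bandwidths and all admissible starting matrices.

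Three questions remain open: the exact exponent for $w\ge3$, whether the exponent $1/(2w)$ holds with a constant independent of $K$ when $w\ge2$, and the best size of the constants in Theorem 3.1.
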